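\documentclass[10pt,a4paper]{article}
\usepackage[hscale=0.72,vscale=0.78]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[square]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}

\title{Graded Argumentation Without Even Cycles\\ in Quasi-Polynomial Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Under Dung's semantics, argumentation frameworks without even cycles are
solved by propagating labels. Under graded semantics such frameworks still
have a unique equilibrium, but neither propagation nor iteration need find it.

We show that the equilibrium can be approximated deterministically in time
quasi-polynomial in the input size and the number of bits of precision. This
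holds for every framework without even cycles and all monotone Lipschitz
update functions that can be evaluated in polynomial time. There is no
assumption of contraction, planarity or bounded degree. For monotone semantics
with $q$ values the fragment can be augmented: given $k$ arguments that meet
all even cycles, all labelings are found in time $q^k$ times a
quasi-polynomial.

The algorithm solves general monotone systems of equations with a
sign-nonsingular pattern. In particular, it solves linear complementarity
problems whose matrix is sign-nonsingular with positive diagonal in
quasi-polynomial time.
\end{abstract}

\section{Introduction}

Few classes of argumentation frameworks \citep{Dung95} are known to allow
efficient reasoning. \citet{OS11} asked which of them can be \emph{augmented},
that is, remain tractable when a few arguments are added (see also
\citealp{DOS12}). Among the classes they examined, the largest with this
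property is the class of \emph{noeven} frameworks, which have no directed cycle
of even length. Their algorithm labels the added arguments in all possible ways
and propagates the labels. They proposed extending the approach to further
semantics.

Many semantics in current use are \emph{graded}: each argument has a numerical
strength, which is a monotone function of the strengths of its attackers and
supporters. Acyclic frameworks are still easy to evaluate. On cyclic
frameworks one iterates the update functions. This succeeds if they form a
contraction \citep{Potyka18}, but it diverges in general \citep{MN18}.

The noeven fragment has a special place here. By work on Thomas's rule for gene
networks, a system without even feedback cycles has at most one equilibrium
\citep{Soule03,RC07}. Conversely, an even cycle that merely passes on its
values has several. So the noeven frameworks are exactly those whose graph
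alone guarantees well-defined strengths. The uniqueness proofs, however, give
no efficient way of finding the strengths. In the Boolean case this can be done
in polynomial time \citep{ACS20}. With more values, odd cycles can sustain an
unstable equilibrium about which propagation says nothing.

\subsection{Results}

We show that the equilibrium of \emph{every} noeven framework can be
approximated in \emph{quasi-polynomial time}. The update functions must be
monotone, Lipschitz and efficiently computable, and are otherwise arbitrary.
The Lipschitz constant and the precision enter the running time only through
their logarithms. We know of no earlier quasi-polynomial bound, even for
piecewise linear functions. We do not obtain polynomial time for the whole
fragment.

It follows that the fragment can be augmented, up to a quasi-polynomial factor,
for every monotone semantics with $q$ values. The cost is $q^k$ at distance
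$k$, and the base $q$ is optimal under the Strong Exponential Time Hypothesis.
We also solve, in quasi-polynomial time, every linear complementarity problem
whose matrix is a P-matrix by virtue of its signs alone.

\citet{OS11} use the theorem of \citet{RST99} to recognize noeven frameworks.
We use it to evaluate them. It yields a planar core whose removal leaves strong
components of at most half the size. Eliminating these components turns the
equations of the core into black boxes with unboundedly many variables, which
cannot be tabulated. The main step is to show that, along a suitable curve of
solutions, only polynomially many entries of each table are ever used. A linear
program then lets us jump along the curve from one new entry to another.

Several ingredients are classical. The counting of sign changes combines the
signings of \citet{Kasteleyn67} with a discrete index argument as used by
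\citet{GGT06}. The curve is in the tradition of \citet{Scarf67}, and the linear
program is a relaxation in the style of \citet{SA90}.

\section{Preliminaries}

We write $[n]=\{1,\dots,n\}$, and $\|\cdot\|$ is the maximum norm.

A \emph{graded framework} $F$ consists of a set $[n]$ of arguments, disjoint
relations of \emph{attack} and \emph{support}, and an \emph{update function}
$f_v\colon[0,1]^n\to[0,1]$ for each argument $v$. The function $f_v$ is
nonincreasing in the attackers of $v$, nondecreasing in its supporters, and
independent of the other arguments. It is $L$-Lipschitz in each coordinate, for
a given $L\ge2$. We assume that $f_v$ can be evaluated at a rational point with
error $2^{-p}$ in time polynomial in $p$ and the lengths of the point and of
$F$. An \emph{equilibrium} is a vector $x$ with $x_v=f_v(x)$ for all $v$. If
iterating $f$ converges, the limit is an equilibrium.

The definition covers, for instance, the h-categorizer, Euler-based, DF-QuAD
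and quadratic energy semantics (see \citealp{MN18,Potyka18}). A
\emph{$q$-valued framework} is defined in the same way with
$\{0,\dots,q-1\}$ in place of $[0,1]$. Its equilibria are called
\emph{labelings}. Dung's complete labelings arise for $q=3$ when $f_v(x)$ is
$2$ minus the largest value of an attacker (and $2$ if there is none).

A framework is \emph{noeven} if every directed cycle contains an odd number of
attacks. Without supports this is the usual notion. A \emph{backdoor} is a set
of arguments whose deletion leaves a noeven framework.

\begin{example}\label{ex:cycle}
Let three arguments attack each other in a cycle. Let $f_v(x)$ be
$\frac32-2x_u$, truncated to $[0,1]$, where $u$ attacks $v$. The only
equilibrium is $(\frac12,\frac12,\frac12)$. Iteration from $(1,1,1)$ alternates
between $(1,1,1)$ and $(0,0,0)$, and propagating lower and upper bounds never
improves on $[0,1]$.\qed
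\end{example}

\subsection{Sign Patterns}

A \emph{pattern} is a matrix $\sigma\in\{-1,0,1\}^{n\times n}$. Its rows stand
for equations and its columns for variables. Let
$N[v]=\{u:\sigma_{vu}\neq0\}$, and let $G(\sigma)$ be the bipartite graph that
joins row $v$ to the columns in $N[v]$. We write $\sigma[K]$ for the principal
submatrix on $K$.

The pattern is \emph{normalized} if its diagonal entries are $1$. By permuting
columns and negating rows we can normalize it along any perfect matching of
$G(\sigma)$. A normalized pattern has a digraph $D(\sigma)$ on $[n]$, with an
arc $uv$ of sign $-\sigma_{vu}$ for each $u\in N[v]\setminus\{v\}$. The sign of
a path or cycle is the product of the signs of its arcs.

A pattern is \emph{regular} (or \emph{sign-nonsingular}) if every real matrix
with these signs is nonsingular. A normalized pattern is regular if and only if
all directed cycles of $D(\sigma)$ are negative \citep{BMQ68}. A bipartite
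graph with a perfect matching is the graph of a regular pattern if and only if
it has a Pfaffian orientation \citep{VY89,RST99}.

A connected bipartite graph with equally many rows and columns is a
\emph{brace} if every nonempty set $Z$ of rows is adjacent to at least $|Z|+2$
columns or to all columns \citep[3.1]{RST99}. Thus $G(\sigma)$ is a brace if
$D(\sigma)$ is strongly $2$-connected. Let $G_0=G_1\cup G_2$, where
$G_1\cap G_2$ is a $4$-cycle $C$, both $G_1$ and $G_2$ have vertices outside
$C$, and $G_0-V(C)$ has a perfect matching. A graph obtained from $G_0$ by
deleting some, possibly none, of the edges of $C$ is a \emph{$4$-sum} of $G_1$
and $G_2$.

\begin{proposition}[{\citealp[1.3 and Section~9]{RST99}}]\label{pro:rst}
A brace has a Pfaffian orientation if and only if it is the Heawood graph,
which has seven rows, or is obtained from planar braces by repeated $4$-sums.
Regularity of a pattern can be decided in polynomial time.
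\end{proposition}

A row $v$ is \emph{mixed} under $s\in\{\pm1\}^n$ if the numbers
$\sigma_{vu}s_u$, $u\in N[v]$, are not all equal.

\begin{lemma}\label{lem:signs}
Let $\sigma$ be normalized.
\begin{enumerate}
\item[(1)] If $\sigma$ is regular, there is no nonempty $Z\subseteq[n]$ with
signs $(s_v)_{v\in Z}$ such that every $v\in Z$ has some $u\in Z$ with
$\sigma_{vu}s_us_v<0$.
\item[(2)] If $D(\sigma)$ is strongly connected, any signs on a nonempty set
$Z$ extend to $[n]$ so that all rows outside $Z$ are mixed.
\item[(3)] If $D(\sigma)$ is strongly connected, any two regular patterns with
graph $G(\sigma)$ differ by negating rows and columns.
\end{enumerate}
\end{lemma}
\begin{proof}
(1) The arcs $uv$ in question have sign $s_us_v$. They contain a cycle, and
this cycle is positive. (2) Repeatedly take an arc $uv$ where $u$ has a sign
and $v$ has none, and put $s_v=-\sigma_{vu}s_u$. (3) Normalize both patterns
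along the diagonal. The quotient of the arc signs is positive on every cycle,
hence on every closed walk. So it has the form $s_us_v$. Negate row and column
$u$ whenever $s_u=-1$.
\end{proof}

\subsection{Monotone Systems}

Let $\sigma$ be normalized and regular, and let $L\ge2$. An \emph{$L$-system}
with pattern $\sigma$ is a map $h\colon\R^n\to\R^n$ with $\|h(0)\|\le L$ such
that every difference quotient of $h_v$ in the variable $x_u$ lies in
$\sigma_{vu}\cdot[0,L]$, and in $[1/L,L]$ if $u=v$. It is \emph{strict} if
every such quotient lies in $\sigma_{vu}\cdot[1/L,L]$. A strict system remains
a strict system when we normalize along another perfect matching. We assume
that systems can be evaluated in the same sense as update functions.

\begin{lemma}\label{lem:inverse}
An $L$-system $h$ has exactly one zero, and
$\|x-x'\|\le(nL^2)^n\,\|h(x)-h(x')\|$ for all $x,x'$.
\end{lemma}
\begin{proof}
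Changing one coordinate at a time gives $h(x)-h(x')=J(x-x')$, where the entries
of $J$ lie in the ranges above. We call $J$ a \emph{secant matrix}. As all
cycles are negative, every term of $\det J$ is nonnegative, so
$\det J\ge L^{-n}$. The cofactors have absolute value at most
$(n-1)!\,L^{n-1}$. This proves the inequality. Hence $h$ is injective with
closed image. The image is also open, by invariance of domain, so $h$ is
bijective.
\end{proof}

\section{Tractability Results}

Let $N$ be the length of the input plus $\log L+\log(1/\eps)$, or plus $\log q$
for a $q$-valued framework. All our algorithms are deterministic.

\begin{theorem}\label{the:graded}
The unique equilibrium of a noeven graded framework can be computed with error
at most $\eps$ in time $2^{O(\log^3N)}$.
\end{theorem}

\begin{theorem}\label{the:backdoor}
A $q$-valued framework with a backdoor of size $k$ has at most $q^k$ labelings.
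Given the backdoor, they can be listed in time $q^k\,2^{O(\log^3N)}$.
\end{theorem}

\begin{theorem}\label{the:lcp}
Let $M$ be a rational sign-nonsingular matrix with positive diagonal and $b$ a
rational vector, of total length $N$. The solution of $x\ge0$, $Mx+b\ge0$,
$x^{\top}(Mx+b)=0$ can be computed exactly in time $2^{O(\log^3N)}$.
\end{theorem}

All three are consequences of the following statement.

\begin{theorem}\label{the:system}
The zero of an $L$-system with a given pattern can be computed with error at
most $\eps$ in time $2^{O(\log^3N)}$.
\end{theorem}

The proof has two main parts. \emph{Core Detection} finds a planar part of the
pattern whose removal halves the strong components. \emph{Core Evaluation}
solves planar systems in polynomial time, using the equations only as black
boxes. A recursion then combines the two.

\subsection{Core Detection}

A regular pattern is \emph{maximal} if no zero entry can be replaced by $\pm1$
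without destroying regularity. A set $K\subseteq[n]$ is \emph{closed} if, for
every path of $D(\sigma)$ from $u\in K$ to $v\in K\setminus\{u\}$ with no inner
vertex in $K$, there is an arc $uv$ of the same sign.

\begin{lemma}\label{lem:core}
Let $\sigma$ be normalized, regular and maximal, with $D(\sigma)$ strongly
connected. In polynomial time we can normalize $\sigma$ along some perfect
matching and find a nonempty closed set $K$ such that
\begin{enumerate}
\item[(a)] every strong component of $D(\sigma)-K$ has at most $n/2$ vertices,
and
\item[(b)] $D(\sigma[K])$ is strongly connected, and $G(\sigma[K])$ is planar
or $|K|\le7$.
\end{enumerate}
\end{lemma}
\begin{proof}
Write $D=D(\sigma)$. We start with $K=[n]$ and shrink $K$, keeping it closed and
preserving (a). Since $K$ is closed, every path between vertices of $K$
\emph{projects} to a path of $D[K]$ with the same sign and the same vertices in
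$K$. Hence $D[K]$ is strongly connected. Also $\sigma[K]$ is maximal, because
an arc that could be added to $D[K]$ could be added to $D$.

Suppose that (b) fails. We find a partition $K=A_1\cup A_2\cup C$ into nonempty
sets such that there is no arc from $A_2$ to $A_1$, and both $K\setminus A_1$
and $K\setminus A_2$ are closed. By projection, closedness of $K\setminus A_i$
need only be checked for paths of $D[K]$ whose interior is nonempty and lies in
$A_i$.

\emph{Case 1: $D[K]-c$ is not strongly connected for some $c$.} Put $C=\{c\}$
and split the rest into $A_1,A_2$ with no arc from $A_2$ to $A_1$. A path $P$
with interior in $A_1$ and ends outside $A_1$ leads from $c$ to some
$v\in A_2$. Every path from $v$ to $c$ in $D[K]$ avoids $A_1$, so it forms a
negative cycle with $P$. By maximality the arc $cv$ is present. It has the sign
of $P$, since a path from $v$ to $c$ exists. The argument for $A_2$ is the same
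with all arcs reversed.

\emph{Case 2: $D[K]$ is strongly $2$-connected.} By
Proposition~\ref{pro:rst}, the brace $G=G(\sigma[K])$ is obtained from planar
braces by at least one $4$-sum. Let $G_0$ be the result of the last $4$-sum
with no edge deleted. It is a brace, since it contains $G$ as a spanning
subgraph. By Proposition~\ref{pro:rst} it carries a regular pattern. By
Lemma~\ref{lem:signs}(3) we may assume that this pattern extends $\sigma[K]$.
Maximality gives $G=G_0$.

So $G$ has a $4$-cycle whose removal leaves a disconnected graph with a perfect
matching. We find such a cycle by exhaustive search. We normalize on $K$ along
this matching and two opposite edges of the cycle. This leaves $D-K$ unchanged.
It also keeps $K$ closed. Indeed, closedness says that
\begin{equation}\label{eq:closed}
\sigma_{vu}=(-1)^r\sigma_{vw_r}\sigma_{w_rw_{r-1}}\cdots\sigma_{w_1u}
\end{equation}
whenever $u,v\in K$, the $w_i\notin K$ are distinct, and the right side is
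nonzero. For $u=v$ this holds because cycles are negative. Condition
\eqref{eq:closed} is invariant under permuting the columns and negating the
rows in $K$.

Now $K=A_1\cup A_2\cup C$, where $C$ is a directed cycle of length two and no
arc joins $A_1$ and $A_2$. A path with interior in $A_i$ and ends outside $A_i$
joins the two vertices of $C$. Both this path and the arc parallel to it form a
negative cycle with the opposite arc. So they have the same sign.

\emph{Shrinking $K$.} Suppose that both sets $K\setminus A_i$ violate (a). Then
$D-(K\setminus A_i)$ has a strong component $Z_i$ with more than $n/2$
vertices. It meets $A_i$, because $K$ satisfies (a). Since $Z_1$ and $Z_2$
intersect, $D-C$ has a path from $A_2$ to $A_1$. Its projection contains an arc
from $A_2$ to $A_1$, a contradiction. Hence one of the two sets can replace
$K$.
\end{proof}

\subsection{Core Evaluation}

We begin with two tools, each of which is used twice. The first adapts a grid
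to an unknown point $y\in[-W,W]^r$, where $W$ is a positive integer.

An interval is \emph{dyadic} if it is closed and arises from $[-W,W]$ by
repeated halving. A \emph{grid} subdivides $[-W,W]$ into dyadic \emph{cells},
separately for each coordinate. Fix $\lambda\ge2$. At \emph{scale} $\rho$, a
cell of coordinate $i$ is \emph{near} if it lies in $[y_i-\rho,y_i+\rho]$,
\emph{high} if it lies in $(y_i+\lambda\rho,\infty)$, and \emph{low} if it lies
in $(-\infty,y_i-\lambda\rho)$. Otherwise it is \emph{unclear}. Consider an
arbitrary oracle that answers a grid with a probability distribution on the
cells of each coordinate.

\begin{lemma}\label{lem:refine}
Let $\eps,\eta\in(0,1]$, $\rho_*=\eps(2\lambda)^{-\lceil2r/\eta\rceil}$ and
$b=4r\lceil\log_2(4W/\rho_*)\rceil$. Without knowing $y$, we can ask $2b+1$
grids so that at least $b+1$ answers are \emph{sharp}: at some scale
$\rho\in[\rho_*,\eps]$, the probabilities of all unclear cells add up to less
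than $\eta$. Each grid has $O(b^2/\eta)$ cells per coordinate, all longer than
$\rho_*/4$.
\end{lemma}
\begin{proof}
Call an interval \emph{long} if its length exceeds $\rho_*/2$. Start with the
trivial grid. After each answer, halve all long cells of probability at least
$\eta/(2b)$. This gives the stated sizes.

Call an interval $I$ of coordinate $i$ \emph{close} if its distance from $y_i$
is at most its length. Each coordinate has at most four close dyadic intervals
of each length. So at most $b$ dyadic intervals are close and long. Hence after
at least $b+1$ answers none of them is halved. In such an answer the close long
cells have total probability less than $\eta/2$. The other close cells are near
at every scale $\rho\ge\rho_*$.

A cell that is not close, at distance $d$ from $y_i$, lies within distance $2d$
of $y_i$. It can be unclear only if $d\in(\rho/2,\lambda\rho]$. These ranges are
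disjoint for the scales $\rho=\eps(2\lambda)^{-j}$,
$1\le j\le\lceil2r/\eta\rceil$. All probabilities add up to $r$. So at one of
these scales the unclear cells that are not close have total probability at
most $\eta/2$.
\end{proof}

The second tool is Euler's formula. Call $\sigma$ a \emph{plane pattern} if it
is normalized and regular, $n\ge2$, $D(\sigma)$ is strongly connected, and
$G(\sigma)$ is embedded in the plane. The embedding orders each $N[v]$
cyclically. For $s\in\{\pm1\}^n$, let $c_v(s)$ be half the number of sign
changes in the cyclic sequence $(\sigma_{vu}s_u)_{u\in N[v]}$. Row $v$ is mixed
if and only if $c_v(s)\ge1$.

A \emph{local distribution of level $l$} on a set of finite-valued objects
gives a joint distribution for every set of at most $l$ objects, such that any
two of these agree on their common objects. As $c_v$ is a sum of functions of
two signs, $\E c_v$ is defined for local distributions.

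\begin{lemma}\label{lem:euler}
For a plane pattern and any local distribution of level $3$ on
$s_1,\dots,s_n$ we have $\sum_v\E c_v(s)\le n-1$. In particular,
$\sum_vc_v(s)\le n-1$ for every $s\in\{\pm1\}^n$.
\end{lemma}
\begin{proof}
Let $G(\sigma)$ have $e$ edges and $\phi$ faces, so that $e-\phi=2n-2$. Assume
first that the entries along every facial walk of length $2l$ have product
$(-1)^{l+1}$.

There are $e$ corners at rows. Call a corner \emph{quiet} if the sign does not
change there. Let $u_1,\dots,u_l,u_{l+1}=u_1$ be the columns along a face. If
no corner of the face is quiet, then $s_{u_1}$ predicts each $s_{u_i}$ in turn.
By our assumption the prediction for $s_{u_{l+1}}$ is $-s_{u_1}$. Let $p_i$ be
the probability that the $i$th prediction is wrong. Then $p_1=0$ and
$p_{l+1}=1$. The joint distribution on $u_1,u_i,u_{i+1}$ shows that the $i$th
corner is quiet with probability at least $p_{i+1}-p_i$. So every face has at
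least one quiet corner in expectation, and $2\sum_v\E c_v\le e-\phi$.

It remains to justify the assumption. Adjusting signs along a spanning tree of
the dual graph gives a pattern $\sigma'$ on $G(\sigma)$ that satisfies it on all
faces but one. The last face follows, because every edge is traversed twice and
$e+\phi$ is even. Negating rows and columns does not affect the assumption, so
we may take $\sigma'$ normalized. If $D(\sigma')$ had a positive cycle, we could
choose signs on it that make its rows mixed. By Lemma~\ref{lem:signs}(2) all
$n$ rows could then be mixed, contrary to the bound just proved. So $\sigma'$ is
regular, and Lemma~\ref{lem:signs}(3) transfers the assumption to $\sigma$.
\end{proof}

We now turn to a discrete problem. A \emph{table instance} for a normalized
regular pattern $\sigma$ consists of an integer $m\ge1$ and functions
$\Gamma_v\colon\{0,\dots,m\}^{N[v]}\to\{0,1\}$, given by an oracle. Each
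$\Gamma_v(k)$ is nondecreasing in $\sigma_{vu}k_u$ for all $u$. It equals $0$ if
$k_v=0$ and $1$ if $k_v=m$. A \emph{solution} is a vector $k\in[m]^n$ such that
every $\Gamma_v$ takes both values on $\prod_{u\in N[v]}\{k_u-1,k_u\}$.

We embed the instance in a continuous family. Put $R=n(m+2)$ and
$\delta=1/(10nR)$. The \emph{thresholds} of row $v$ are the integers $nk+v$,
$k\in[m]$. Different rows have different thresholds. For $p\in\R^{N[v]}$, let
$\kappa_v(p)_u$ be the number of thresholds of $v$ that are less than $p_u$. For
$t\in[1,R-1]$, let $H_v(t)$ be the boundary of
\[
U_v(t)=\{\,p\in\R^{N[v]}:\Gamma_v(\kappa_v(p))=1\text{ or }p_v>t\,\}.
\]
Note that $U_v(1)=\{p:p_v>1\}$ and
$U_v(R-1)=\{p:\Gamma_v(\kappa_v(p))=1\}$. For $p\in H_v(t)$ and
$p'\in H_v(t')$ we have
\begin{equation}\label{eq:antichain}
\min_{u\in N[v]}\sigma_{vu}(p_u-p'_u)\le|t-t'|.
\end{equation}
Otherwise a point of $U_v(t')$ close to $p'$ would, by monotonicity, force a
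whole neighborhood of $p$ into $U_v(t)$.

Row $v$ looks at a point $x\in[0,R]^n$ through the slight shear
\[
\pi_v(x)_u=x_u+\delta\sigma_{vu}S_v(x)\quad(u\in N[v]),
\qquad S_v(x)=\sum_u\sigma_{vu}x_u .
\]
It moves each coordinate by at most $0.1$. Let $T=n(R-2)$. As $\tau$ runs
through $[0,T]$, let $t(\tau)\in[1,R-1]^n$ start at $(1,\dots,1)$ and raise its
coordinates to $R-1$ at unit speed, one after another. The period in which
$t_j$ moves is \emph{stage}~$j$.

\begin{lemma}\label{lem:curve}
For each $\tau$ there is exactly one $y=y(\tau)\in[0,R]^n$ with
$\pi_v(y)\in H_v(t_v(\tau))$ for all $v$. For $d=y(\tau)-y(\tau')$ the following
hold.
\begin{enumerate}
\item[(1)] $\|d\|\le(4/\delta)^{n+1}|\tau-\tau'|$.
\item[(2)] If $t_v(\tau)=t_v(\tau')$ and $d_v\ne0$, then
$\sigma_{vu}d_ud_v<0$ for some $u$.
\end{enumerate}
\end{lemma}
\begin{proof}
Consider the distance of $\pi_v(x)$ from the complement of $U_v(t_v)$ minus its
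distance from $U_v(t_v)$. This continuous function is nonpositive for $x_v=0$
and nonnegative for $x_v=R$. It vanishes exactly when $\pi_v(x)\in H_v(t_v)$.
So $y$ exists by the Poincar\'e--Miranda theorem.

Let $d$ be the difference of any such points for $\tau$ and $\tau'$, and let
$\omega_v=|t_v(\tau)-t_v(\tau')|$. Suppose that $d_v>2\omega_v/\delta$, and put
$\beta=-\min_{u\in N[v]}\sigma_{vu}d_u$ and $l=|N[v]|-1$. Then
$S_v(d)\ge d_v-l\beta$. So \eqref{eq:antichain} gives
$-\beta+\delta(d_v-l\beta)\le\omega_v$, and therefore $\beta>\delta d_v/4$. By
symmetry, whenever $|d_v|>2\omega_v/\delta$ there is a $u$ with
$\sigma_{vu}d_ud_v<0$ and $|d_u|>\delta|d_v|/4$. This proves (2).

If (1) failed, we could take $n$ such steps from a largest coordinate of $d$.
A vertex would repeat, contradicting Lemma~\ref{lem:signs}(1). Uniqueness is the
case $\tau=\tau'$.
\end{proof}

A \emph{reading} of $\tau$ is an integer vector obtained by rounding a point
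within distance $0.1$ of $y(\tau)$ to nearest integers. For example,
$(1,\dots,1)$ is a reading of $0$.

If $t_v=1$, then $y_v$ is within $0.1$ of $1$. If $t_v=R-1$, then some $y_u$ is
within $0.1$ of a threshold of $v$. In both cases we say that row $v$
\emph{holds} that variable. No variable is held by two rows.

At $\tau=T$ every row holds a variable. So a reading of $T$ has coordinates
$nk_u+v_u$ with $k_u\in[m]$ and $v_u\in[n]$. For $p$ in a small neighborhood of
$\pi_v(y(T))$ we have $\kappa_v(p)_u\in\{k_u-1,k_u\}$, and
$\Gamma_v(\kappa_v(p))$ takes both values. Hence \emph{every table instance has
a solution, and a reading of $T$ yields one}.

A \emph{patch} of row $v$ is a closed cube of radius $0.8$ in $\R^{N[v]}$ whose
center is the restriction of some reading. Although $N[v]$ may be large, there
are few patches and each of them is simple.

\begin{lemma}\label{lem:patches}
Let $\sigma$ be a plane pattern.
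\begin{enumerate}
\item[(1)] Each row has $O(n^5R^3)$ patches.
\item[(2)] Given a patch $P$ of $v$ and a rational $t$, we can write
$P\cap H_v(t)$ as a union of $O(1)$ closed axis-parallel boxes, in polynomial
time and with at most four evaluations of $\Gamma_v$.
\end{enumerate}
\end{lemma}
\begin{proof}
In stage $j$ every row other than $j$ holds a variable. So at most two
coordinates of a reading are thresholds of any one row $v$. In a neighborhood
of $P$, membership in $U_v(t)$ therefore depends only on the position relative
to at most two threshold hyperplanes and the hyperplane $p_v=t$. This
gives~(2).

For (1), take two different points $y,y'$ of stage $j$. Let $s_u$ be the sign
of $y_u-y'_u$ where this is nonzero, and extend $s$ by
Lemma~\ref{lem:signs}(2). By Lemma~\ref{lem:curve}(2), all rows other than $j$
are mixed. Lemma~\ref{lem:euler} now forces $c_v(s)\le1$ for every $v$. So there
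are no four elements of $N[v]$, in cyclic order, at which
$\sigma_{vu}(y_u-y'_u)$ is alternately positive and negative.

Associate with each point $y$ of stage $j$ the set
$\{(u,i)\in N[v]\times[R]:y_u\ge i-\frac12\}$. If these sets shattered four
pairs, the pairs would have four different first entries. Two suitable
complementary subsets would then give the alternation just excluded. So the
family has VC-dimension at most $3$, and it has $O((nR)^3)$ members
\citep{Sauer72}.

The set associated with $y$ determines the rounding of $y$ on $N[v]$. A reading
agrees with this rounding on all held variables. So it differs in at most one
coordinate, and by at most $1$. This contributes a factor $2n+1$, and the stages
contribute a factor $n$.
\end{proof}

Given a list of patches for each row, we call $\tau$ \emph{covered} if every
$\pi_v(y(\tau))$ lies in a listed patch of $v$.

\begin{lemma}\label{lem:locate}
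Let $\sigma$ be a plane pattern. Given lists of patches and a rational $\tau$,
we can either compute a reading of $\tau$ or correctly report that $\tau$ is not
covered. The time is polynomial in $n$, $m$ and the length of $\tau$.
\end{lemma}
\begin{proof}
Write $y=y(\tau)$ and $t=t(\tau)$. We introduce \emph{real objects} of two
kinds: the variables $x_u$ and, for each row $v$ with $N[v]=(u_1,\dots,u_l)$ in
cyclic order, the partial sums $S_{v,i}=\sum_{j\le i}\sigma_{vu_j}x_{u_j}$ for
$i\in[l]$. We read $S_{v,0}$ as the constant $0$. The values of the real objects
at $y$ form the unknown point of Lemma~\ref{lem:refine}, which we apply with
\[
W=nR,\qquad\lambda=2/\delta,\qquad\eps=0.1,\qquad\eta=1/(4n).
\]

\emph{The oracle.} Given a grid, each real object ranges over its cells. Each
row $v$ has a further object $B_v$. It ranges over the boxes that
Lemma~\ref{lem:patches}(2) gives for $t_v$ and the listed patches. Row $v$ has
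two constraints for each $i\in[l]$:
\begin{enumerate}
\item[(i)] the cells of $S_{v,i-1}$, $x_{u_i}$ and $S_{v,i}$ contain numbers
that satisfy $S_{v,i}=S_{v,i-1}+\sigma_{vu_i}x_{u_i}$;
\item[(ii)] the cells of $x_{u_i}$ and $S_{v,l}$ contain numbers for which
$x_{u_i}+\delta\sigma_{vu_i}S_{v,l}$ lies in the projection of $B_v$ to
coordinate $u_i$.
\end{enumerate}
We look for a local distribution of level $7$ on all objects in which each
constraint holds with probability~$1$. This is a linear program of polynomial
size. If $\tau$ is covered, then $y$ gives a feasible solution. So if the
program is infeasible, we stop and report that $\tau$ is not covered. Otherwise
the oracle returns the marginals of a feasible solution.

\emph{Sharp answers locate $y$.} Consider a sharp answer, with scale $\rho$. We
claim that each $x_w$ is near with probability at least $3/4$.

Fix a row $v$. Consider the sets
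$\{B_v,S_{v,l},x_{u_1},S_{v,i-1},S_{v,i},x_{u_{i-1}},x_{u_i}\}$ for $i\in[l]$,
with undefined objects omitted. Each object occurs in consecutive sets. We can
therefore glue their distributions, by successive conditioning, into one true
distribution on all objects of row $v$. It satisfies the constraints of the
row, and it agrees with the local distribution on cyclically consecutive
variables. With probability more than $1-\eta$, none of its cells is unclear.
Call such an outcome \emph{clean}.

Say that $u\in N[v]$ \emph{pushes up} if $x_u$ is high and $\sigma_{vu}=1$, or
if $x_u$ is low and $\sigma_{vu}=-1$. Define \emph{pushes down} with high and
low exchanged. We show:
\begin{quote}
$(*)$ In a clean outcome, either all variables of $N[v]$ are near, or one
pushes up and another pushes down.
\end{quote}
Suppose that some variable pushes up and none pushes down; the other case is
symmetric. Two deviations from the true values that are at most $\rho$ in size
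add up to at most $\lambda\rho$ in size. A deviation above $\lambda\rho$ and one
of at least $-\rho$ add up to more than $\rho$. No cell is unclear. So (i) shows
by induction that $S_{v,i}$ is near before the first variable that pushes up,
and high from there on. In particular, $S_{v,l}$ is high. By (ii), for each
$u\in N[v]$ the projection of $B_v$ to coordinate $u$ contains a number $p_u$
with
\[
\sigma_{vu}\bigl(p_u-\pi_v(y)_u\bigr)>-\rho+\delta\lambda\rho>0 .
\]
As $B_v$ is a box, $p\in B_v\subseteq H_v(t_v)$. This contradicts
\eqref{eq:antichain} and proves $(*)$.

By Lemma~\ref{lem:signs}(2) there is a sign vector $s^0$ under which all rows
other than $w$ are mixed. Put $s_u=1$ if $x_u$ is high, $s_u=-1$ if it is low,
and $s_u=s^0_u$ otherwise. This defines a local distribution on signs. By $(*)$,
each row $v\ne w$ is mixed in all its clean outcomes. Row $w$ is mixed in all
clean outcomes in which $x_w$ is not near. Lemma~\ref{lem:euler} gives
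\[
n-1\;\ge\;\sum_v\E c_v\;\ge\;(n-1)(1-\eta)+\Pr[x_w\text{ is not near}]-\eta .
\]
So this probability is at most $n\eta=1/4$, as claimed.

For each answer, take a median of the left endpoint of the cell of $x_w$. For
sharp answers it is within $0.1$ of $y_w$. Most answers are sharp, so the median
of these medians is also within $0.1$ of $y_w$. Rounding gives a reading. This
analysis did not assume that $\tau$ is covered.
\end{proof}

\begin{lemma}\label{lem:table}
A table instance can be solved in time polynomial in $n$ and $m$ if its pattern
is plane or $n\le7$.
\end{lemma}
\begin{proof}
For $n\le7$ we try all $k\in[m]^n$. Otherwise we start with empty lists and work
in rounds. A round applies Lemma~\ref{lem:locate} to $T$. If this gives a
reading, we are done. If not, we maintain $\tau^-<\tau^+$, initially $0$ and
$T$, such that we have a reading of $\tau^-$ and $\tau^+$ is not covered.
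Applying Lemma~\ref{lem:locate} to the midpoint halves the interval.

By Lemma~\ref{lem:curve}(1), polynomially many halvings ensure
$\|y(\tau^+)-y(\tau^-)\|\le0.1$. We then add the $n$ patches given by the
reading of $\tau^-$. The reading is within $0.6$ of $y(\tau^-)$, and the shear
moves points by at most $0.1$. So $\tau^+$ is now covered, and at least one of
the patches is new. Lemma~\ref{lem:patches}(1) bounds the number of rounds.
\end{proof}

A second application of Lemma~\ref{lem:refine} turns polynomial resolution into
exponential precision.

\begin{proposition}\label{pro:planar}
Let $h$ be an $L$-system whose pattern is plane or has $n\le7$. Put
$\ell=n+\log L+\log(1/\eps)$. The zero of $h$ can be computed with error at most
$\eps$ using $\ell^{O(1)}$ steps and evaluations of $h$. The coordinates of the
evaluation points, the precision requested and the coordinates of the output
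have $O(n\ell)$ bits.
\end{proposition}
\begin{proof}
By Lemma~\ref{lem:inverse} the zero $y$ lies in $[-W,W]^n$ for
$W=\lceil L(nL^2)^n\rceil$. We apply Lemma~\ref{lem:refine} with $r=n$,
$\eta=1$ and $\lambda=2nL^2$.

Given a grid, list the endpoints in coordinate $u$ as
$a_{u,0}\le\dots\le a_{u,m}$. We repeat the last endpoint so that $m$ is the
same for all $u$. Write $a(k)=(a_{u,k_u})_u$ and put $\gamma=\rho_*/(nm+1)$. Let
$\tilde h_v(k)$ be the computed value of $h_v(a(k))$, with error at most
$\gamma/2$. For $0<k_v<m$, put $\Gamma_v(k)=1$ if and only if
\[
\tilde h_v(k)+\gamma\sum_u\sigma_{vu}k_u\ge0 .
\]
For $k_v\in\{0,m\}$ use the prescribed values. The second term outweighs the
evaluation errors, so $\Gamma_v$ is monotone. The left side is within $\rho_*$
of $h_v(a(k))$. The oracle computes a solution $k$ by Lemma~\ref{lem:table}. It
puts probability $1$ on a cell containing $a_{u,k_u-1}$ and $a_{u,k_u}$.

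In a sharp answer no chosen cell is unclear. Let $Z$ be the set of variables
that are high or low, with signs $s_v=1$ and $s_v=-1$ respectively. Let $v$ be
high. Take a corner of the solution at which $\Gamma_v=0$, and let $a$ be the
corresponding point. Its index in coordinate $v$ is not $0$, because
$a_v>y_v\ge-W$. So $h_v(a)<\rho_*$. If no $u\in Z$ had $\sigma_{vu}s_u<0$, a
secant matrix for $a$ and $y$ would give
$h_v(a)\ge\lambda\rho/L-nL\rho>\rho_*$. So there is such a $u$. The case of a
low variable is symmetric.

By Lemma~\ref{lem:signs}(1), $Z$ is empty. Thus all cells of a sharp answer are
near. We output the coordinatewise median of the left endpoints of all answers.
The bounds on the number of bits follow from $\log(W/\rho_*)=O(n\ell)$.
\end{proof}

\subsection{The Recursion}

\begin{proof}[Proof of Theorem~\ref{the:system}]
We measure a task by $\ell=n+\log L+\log(1/\eps)$.

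\emph{Splitting.} We solve the strong components of $D(\sigma)$ in topological
order, each with error $\eps'$, substituting the values already found. The
result $x$ has $\|h(x)\|\le nL\eps'$. By Lemma~\ref{lem:inverse} it suffices to
take $\eps'=\eps/(nL(nL^2)^n)$. The same lemma, applied to each initial segment
of the order, bounds the substituted values. So each component is a task of
measure $O(n\ell)$.

\emph{Making the system strict.} Now let $D(\sigma)$ be strongly connected.
Using Proposition~\ref{pro:rst}, we extend $\sigma$ greedily to a maximal
regular pattern, which we again call $\sigma$. For $0<\gamma\le1/(2L)$, the map
$h(x)+\gamma\sigma x$ is a $2L$-system. Its zero $x'$ therefore has norm at most
$L(4nL^2)^n$, and $\|h(x')\|\le\gamma n\|x'\|$. By Lemma~\ref{lem:inverse}, some
$\gamma=2^{-O(n\ell)}$ puts $x'$ within $\eps/2$ of the zero of $h$. So we may
assume that $h$ is a strict $L_1$-system with a maximal pattern, where
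$\log L_1=O(n\ell)$.

\emph{Reducing to the core.} Apply Lemma~\ref{lem:core}, normalize $h$
accordingly, and let $Q=[n]\setminus K$. For $x\in\R^K$, let
$\varphi(x)\in\R^Q$ be the zero of the system $h_Q(x,\cdot)$. Put
$g(x)=h_K(x,\varphi(x))$. If $g(x)=0$, then $(x,\varphi(x))$ is the zero of $h$.

We claim that $g$ is a system with pattern $\sigma[K]$. Let $J$ be a secant
matrix of $h$ for $(x,\varphi(x))$ and $(x',\varphi(x'))$. Then
$g(x)-g(x')=J'(x-x')$, where $J'$ is the Schur complement of $J[Q]$ in $J$.
Expanding the determinant with rows $Q\cup\{v\}$ and columns $Q\cup\{u\}$ gives
\[
J'_{vu}=J_{vu}+\sum(-1)^rJ_{vw_r}J_{w_rw_{r-1}}\cdots J_{w_1u}\,
\frac{\det J[Q\setminus\{w_1,\dots,w_r\}]}{\det J[Q]} ,
\]
where the sum is over all nonempty sequences of distinct $w_i\in Q$. All
principal minors of $J$ are positive. By \eqref{eq:closed}, every nonzero term
has sign $\sigma_{vu}$. The determinant bounds in Lemma~\ref{lem:inverse} now
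give $J'_{vu}\in\sigma_{vu}\cdot[1/L_1,\,n!\,L_1^{2n}]$. That lemma also bounds
$\varphi(0)$, and hence $g(0)$. So $g$ is an $L_2$-system with
$\log L_2=O(n^2\ell)$.

We solve $g$ by Proposition~\ref{pro:planar}. An error of $2^{-O(n^2\ell)}$ is
small enough to recover the zero of $h$, again by Lemma~\ref{lem:inverse}. This
requires $\ell^{O(1)}$ evaluations of $\varphi$, with $O(n^3\ell)$ bits. We carry
out each of them by splitting $h_Q(x,\cdot)$ and recursing on its strong
components.

\emph{Running time.} A strongly connected task with $n$ variables and measure
$\ell$ takes $\ell^{O(1)}$ steps and evaluations of $h$. It creates $\ell^{O(1)}$
strongly connected tasks with at most $n/2$ variables and measure $O(n^4\ell)$.
The depth of the recursion is at most $\log_2n$. So all measures are at most
$n^{O(\log n)}\ell$, and there are at most $n^{O(\log^2n)}\ell^{O(\log n)}$
tasks. Every equation that occurs is, up to sign, an equation of the input with
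some variables fixed and a linear function added. It can be evaluated in time
polynomial in $N$ and the largest measure. The total time is $2^{O(\log^3N)}$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:graded}]
Let $\bar x$ be $x$ with all coordinates truncated to $[0,1]$, and put
$h(x)=x-f(\bar x)$. Put $\sigma_{vv}=1$. For $u\ne v$, put $\sigma_{vu}=1$ if $u$
attacks $v$, $\sigma_{vu}=-1$ if $u$ supports $v$, and $\sigma_{vu}=0$ otherwise.
The negative arcs of $D(\sigma)$ are the attacks, so $\sigma$ is regular. No
argument supports itself, so $h$ is an $(L+1)$-system. Its zeros are exactly the
equilibria.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:backdoor}]
Fix one of the $q^k$ assignments to the backdoor. Extend the remaining update
functions to real vectors with coordinates in $[0,q-1]$ by the usual threshold
(Lov\'asz) extension
\[
\hat f_v(x)=\int_0^1f_v\bigl((\lfloor x_u+\theta\rfloor)_u\bigr)\,d\theta .
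\]
This function agrees with $f_v$ on integer points and has the same monotonicity.
It is $q$-Lipschitz in each coordinate, and it is computed from $n+1$ values of
$f_v$. After scaling we have a noeven graded framework. Any labeling that
extends the assignment restricts to its unique equilibrium. We compute the
equilibrium with error $1/3$ in the original scale, round it, and check all
equations.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{the:lcp}]
The solutions are the zeros of $h_v(x)=\min\{x_v,(Mx+b)_v\}$. This is an
$L$-system with the pattern of $M$ and $\log L=O(N)$. On its support $I$, the
solution satisfies the nonsingular linear system $M[I]x_I=-b_I$. So its nonzero
coordinates are at least $2^{-N^{O(1)}}$. Theorem~\ref{the:system} therefore
identifies $I$, and we solve the linear system.
\end{proof}

\section{Hardness Results}

The factor $q^k$ in Theorem~\ref{the:backdoor} is needed even for backdoors to
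acyclic frameworks. \emph{Credulous acceptance} asks whether a given argument
has a nonzero value in some labeling.

\begin{theorem}\label{the:hard}
Consider $q$-valued frameworks, given with $k$ arguments whose deletion makes
them acyclic.
\begin{enumerate}
\item[(1)] If $q$ is given in binary, credulous acceptance is NP-hard for $k=1$.
\item[(2)] For fixed $q\ge2$ and $\gamma>0$, it cannot be decided in time
$q^{(1-\gamma)k}\,2^{(\log N)^{O(1)}}$ unless the Strong Exponential Time
Hypothesis fails.
\end{enumerate}
\end{theorem}
\begin{proof}
Let $\psi$ be a CNF formula with $r$ variables, and let $q^k\ge2^r$. Read the
vectors in $\{0,\dots,q-1\}^k$ as numbers whose last $r$ binary digits give a
truth assignment. For $i\in[k]$, let an argument $a_i$ support itself and an
argument $b_i$. Both copy the value of $a_i$.

A last argument $c$ is supported by all $a_i$ and attacked by all $b_i$. Put
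$\Delta=\sum_i(x_{a_i}-x_{b_i})$. Let $f_c=1$ if $\Delta>0$, or if $\Delta=0$
and $(x_{a_i})_i$ satisfies $\psi$. Otherwise let $f_c=0$. This function is
monotone, since any change of one coordinate changes $\Delta$. The argument $c$
is credulously accepted if and only if $\psi$ is satisfiable. Take $q=2^r$ for
(1) and $k=\lceil r/\log_2q\rceil$ for (2).
\end{proof}

\section{Comparison with other Approaches}

Convergence guarantees for cyclic graded frameworks bound the strength of the
interactions \citep{MN18,Potyka18}, or use the signs of undirected cycles
\citep{AGLPT26}. \citet{SF26} recently gave a quasi-polynomial algorithm for
fixed points of contractions in the maximum norm. Our condition restricts only
the directed cycles, and it does not imply contraction.

\begin{proposition}
There are strongly connected noeven graded frameworks, arbitrarily far from
acyclic, whose update map is not nonexpansive in any norm.
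\end{proposition}
\begin{proof}
Take $k$ disjoint copies of Example~\ref{ex:cycle} and one argument $v_i$ in
each. Let $v_i$ support $v_{i+1}$ and let $v_{i+1}$ attack $v_i$. Keep the
update functions. The only new cycles have length two and contain one attack.
At least $k$ deletions are needed to make the framework acyclic. The Jacobian at
the equilibrium has spectral radius $2$.
\end{proof}

For linear complementarity, \citet{Kakimura08} gave a polynomial algorithm for
instances with nonzero diagonal in which the signs of the data determine the
signs of the solutions. In Theorem~\ref{the:lcp} the vector $b$ is arbitrary,
and the support of the solution depends on the magnitudes. The bounds for
interior point methods depend on the handicap of the matrix (see
\citealp{MVV26}), which plays no role here.

Theorem~\ref{the:backdoor} assumes that the backdoor is given. A smallest one
can be found in time $n^{O(k)}$ \citep{OS11}. One whose size is bounded by a
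function of $k$ can be found in fixed-parameter time \citep{GKKW24}.

\section{Conclusion}

The absence of even cycles was known to make the equilibrium of a graded
framework unique. We have shown that, for efficiently computable monotone
Lipschitz update functions, it also makes the equilibrium approximable in
quasi-polynomial time. This carries the backdoor approach over to monotone
semantics with any number of values.

It remains open whether polynomial time is possible. Proposition~\ref{pro:planar}
gives polynomial time when the bipartite graph of every strong component is
planar. In general we lose a polynomial factor at each level of the recursion,
because each evaluation of the core solves the eliminated components again.

\end{document}
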